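# The Cost of Gene Hunting with Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs for hidden Markov models control the false discovery rate in genetic association studies. We ask how much information even the best knockoffs must give up, in the fastPHASE model with $p$ markers, $K$ haplotype motifs and known parameters. The benchmark is the Hellinger information available to any valid test of a single marker, and the comparison is uniform over traits, up to an additive tolerance $\delta$. For haplotypes, we give an exact $O(pK)$-time sampler that loses at most a factor $O(K\log^3(pK/\delta))$, whatever the parameters. For some parameters and $\delta\lesssim 1/K$, every knockoff loses a factor of order $K$. For unphased genotypes the answer is very different. With only five motifs, position-dependent motif frequencies and $\delta\lesssim p^{-3}$, every knockoff can lose a factor of order $p$, the largest possible for any distribution. In a variant of this example, with an additive trait and polynomially many samples, a Bonferroni procedure finds all $\Theta(p)$ relevant markers, while every knockoff filter finds $O(\log p)$ of them on average.

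## 1 Introduction

### 1.1 The need for a benchmark

Sesia, Sabatti and Candès [1] made model-X knockoffs [2, 3] available to geneticists by constructing exact knockoff copies of a hidden Markov model (HMM). Their procedure, which we call the *latent sampler*, imputes the hidden chain, draws a knockoff of that chain, and emits new observations from it. They applied it to the fastPHASE model [4], in which a haplotype is a mosaic of $K$ motifs and a genotype is the sum of two haplotypes.

Exactness guarantees error control, but not power. A marker can only be discovered if it sometimes differs from its knockoff. When its neighbors almost determine it, this rarely happens, and every conditional test faces the same obstacle [5]. Knockoffs have an additional constraint, since one random vector must provide controls for all markers at once. The cost of that constraint determines how far the construction of [1] can be improved.

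### 1.2 Our contributions

We define the *loss* of a knockoff as the factor by which it can reduce the information about a marker, over all markers and traits, ignoring an additive amount $\delta$. With $n$ samples, the relevant tolerance is $\delta\approx1/n$. We prove three results about models with known parameters.

1. **An unavoidable loss for haplotypes.** In some haplotype models, every knockoff has loss at least of order $K$ once $\delta\lesssim1/K$. In others, at smaller tolerances, a further factor nearly logarithmic in $1/\delta$ is necessary (Theorem 1).

2. **A sampler that matches it up to logarithms.** For every haplotype model, an exact $O(pK)$-time sampler has loss $O(K\log^3(pK/\delta))$. This also holds for phased pairs of haplotypes. No condition is placed on recombination rates, motif frequencies or emission probabilities (Theorem 2). The latent sampler, in contrast, can have infinite loss when $K=2$.

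3. **No such guarantee for unphased genotypes.** With $K=5$, position-dependent motif frequencies and $\delta\lesssim p^{-3}$, every knockoff can have loss of order $p$ or more (Theorem 3). Resampling a single random marker always achieves loss $p$. Hence, in the worst case over the genotype models of [1] and at these tolerances, no construction improves on that trivial one by more than a constant.

The lower bounds do not restrict computation, and they allow the knockoffs to be designed with knowledge of the trait.

### 1.3 Related works

The closest negative result is that of Li and Fithian [7], who bound the power of all fixed-X knockoff filters in Gaussian linear models. Our introductory example in Section 3.1 is a discrete counterpart of their comparison of many treatments with one control. Wang and Janson [8] compare knockoffs with the conditional randomization test for Gaussian covariates. Spector and Janson [9] identify and repair a failure of common constructions. For HMMs, the freedom to choose among knockoffs is discussed in [5], and [6] gives faster and grouped versions of the latent sampler. We are not aware of earlier bounds comparing the best knockoff with the best valid test in these genetic models.

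Several of our tools come from earlier work. The fact that a vector and its knockoff span a cube of equally likely configurations underlies the query lower bound of Bates et al. [10], who also introduced Metropolis steps into knockoff sampling. Conditioning on separators is used in [10, 11]. Our move within a block is an informed proposal of the kind studied by Zanella [12]. Re-emitting from an unchanged hidden path was suggested in [13]. Shuval and Tal [14] study the decay of conditional mutual information in HMMs under different assumptions. Bounding cumulative prediction error by the entropy of the hidden variables is a standard argument; see [15]. The main new ingredients are the tail bound of Lemma 2 and the construction in Section 5.

## 2 The efficiency of knockoffs

### 2.1 Problem statement

Let $X=(X_1,\ldots,X_p)$ have a known probability mass function $P$ with finite support. A *trait* is a family of laws $F_x$ for the response $Y$ given $X=x$. Marker $j$ is *null* if $Y$ is independent of $X_j$ given $X_{-j}$. A *knockoff* is a vector $\tilde X$, independent of $Y$ given $X$, such that swapping any $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$.

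A *knockoff filter* computes statistics $W_j$ from $n$ independent observations and their knockoffs, and selects only markers with $W_j>0$. For each value of any auxiliary randomness, swapping the $j$th data column with its knockoff must change the sign of $W_j$. In particular, a marker whose two columns coincide cannot be selected.

Write $h^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance, and set
$$
I_j=\inf_{F'}\ \mathbb E\,h^2(F_X,F'_X),\qquad
\tilde I_j=\mathbb E\,h^2\big(F_X,F_{(\tilde X_j,X_{-j})}\big),
$$
where the infimum is over traits for which $j$ is null. Thus $I_j$ is the squared distance from the law of $(X,Y)$ to the null hypothesis. The quantity $\tilde I_j$ is the squared distance between the laws of $(X,\tilde X,Y)$ before and after swapping marker $j$. It measures the asymmetry that a knockoff filter has to detect.

**Definition.** A knockoff has *loss at most $\kappa$ at tolerance $\delta$* if
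$$
I_j\le\kappa\tilde I_j+\delta\qquad\text{for every marker }j\text{ and every trait.}
$$
We write $\kappa_\delta(P)$ for the infimum of such $\kappa$ over all knockoffs.

Suppose that we resample $X_j$ given $X_{-j}$ and leave the other markers unchanged. This is a knockoff, and convexity of $h^2$ gives $\tilde I_j\ge I_j$ for that $j$. Choosing $j$ uniformly shows that
$$
\kappa_0(P)\le p\qquad\text{for every }P. \tag{1}
$$
For a Markov chain we can instead resample all even or all odd markers, so $\kappa_0(P)\le2$.

Below, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 Information and sample size

The next result, proved in Appendix B, explains why the loss can be read as a ratio of sample sizes.

**Proposition 1.**

(a) *If a level-$\gamma$ test of the nullity of $j$ has power at least $\gamma+1/2$ with $n$ observations, then $I_j\ge1/(8n)$.*

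(b) *Let $X$ and $Y$ be binary, with $\mathbb P[Y=1\mid X]\in[1/4,3/4]$. Suppose that, for some numbers $\beta_j$, changing $x_j$ from $0$ to $1$ within the support always changes this probability by an amount between $\beta_j$ and $2\beta_j$. For any knockoff and $\eta\in(0,1/2)$, there is a knockoff filter that uses $2n$ observations, controls the false discovery rate at level $\gamma$, and has the following property. If at least $1/\gamma$ markers satisfy $n\tilde I_j\ge C\log(p/\eta)$, it selects all of them with probability at least $1-\eta$.*

### 2.3 Modeling haplotypes and genotypes

A *haplotype model* has a hidden path $Z\in\{1,\ldots,K\}^p$. At marker $j$, independently of the past, a *jump* occurs with probability $\rho_j\in[0,1]$, where $\rho_1=1$. After a jump, $Z_j$ is drawn afresh from a distribution $\alpha_j$. Otherwise $Z_j=Z_{j-1}$. Given $Z$, the alleles $H_j\in\{0,1\}$ are independent, with laws
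$$
f_j(\cdot\mid Z_j)=\mathrm{Bernoulli}(\theta_{j,Z_j}).
$$
This is the model of [1, Section 5.1], with $\rho_j=1-e^{-r_j}$ and $r_j\in[0,\infty]$. We call $g_j=\rho_1+\cdots+\rho_j$ the genetic position of marker $j$.

Given two independent haplotypes $H,H'$ from the same model, the *phased pair* has entries $X_j=(H_j,H'_j)$. The *unphased genotype* has entries $X_j=H_j+H'_j$.

The latent sampler can be arbitrarily inefficient. Take two markers, two equally likely motifs and $\rho_2=0$. Let the first allele identify the motif, and let the second be a fair coin. Since $Z_1=Z_2$, every knockoff of $Z$ equals $Z$, and so $\tilde H_1=H_1$. For $Y=H_1$ we obtain $\tilde I_1=0$, although $I_1=1-2^{-1/2}>1/4$.

## 3 Lower bounds for haplotypes

### 3.1 A simple example

Let there be no recombination, and let $H$ be uniform on the $K$ motifs $0,e_1,\ldots,e_{K-1}$, where the $e_j$ are the coordinate vectors. A test of marker $j$ compares carriers of $e_j$ with carriers of $0$, and all tests can share the same carriers of $0$.

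Knockoffs cannot share them. If two alleles of the motif $0$ were changed together, the knockoff would contain two ones, which is impossible. The carriers of $0$ must therefore be divided among $K-1$ markers. We now put this obstruction in a form that covers all our examples.

### 3.2 Stars

Let $S$ be a set of $L$ markers, and let $x^*$ be a vector that vanishes on $S$. Put
$$
\mathcal Q=\{X_j=x_j^*\text{ for all }j\notin S\},\qquad \xi=X_S,\qquad |\xi|=\sum_{j\in S}X_j.
$$
We say that $P$ contains a *star of size $L$ and weight $m>0$* if $\xi$ is binary on $\mathcal Q$ and
$$
P(x^*),\ P(x^*+e_j)\in[m/10,\,2m]\quad(j\in S),\qquad
\mathbb E\big[|\xi|;\ \mathcal Q,\ |\xi|\ge2\big]\le2m. \tag{2}
$$
The star is *isolated* if every knockoff also satisfies
$$
\sum_{j\in S}\mathbb P[\tilde X_j\ne X_j,\ \mathcal Q^c]\le30m .
$$

**Proposition 2.** *Suppose that $P$ contains a star of size $L$ and weight $m$, and that $p\ge2$.*

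(a) *We have $\kappa_\delta(P)\ge cL$ whenever $\delta\le cm$.*

(b) *Suppose that the star is isolated, and let $Y=\sum_{j\in S}X_j+N(0,1)$. With $n$ observations, every knockoff filter selects at most $46nm$ members of $S$ on average. If $n\ge Cm^{-1}\log p$, a Bonferroni procedure selects all of $S$ with probability at least $1-1/p$. Its family-wise error rate is at most $1/p$ under every trait.*

*Proof.* (a) Swaps within $S$ preserve $\mathcal Q$. Given $\mathcal Q$ and the unordered pairs $\{X_j,\tilde X_j\}$, $j\in S$, the vector $\xi$ is therefore uniform on a subcube. The dimension $d$ of this subcube is the number of changed markers in $S$.

The function
$$
\psi(\xi)=\mathbf 1\{\xi=0\}+|\xi|\,\mathbf 1\{|\xi|\ge2\}
$$
has mean at least $d/4$ on every such subcube. If $d=1$, one of the two endpoints has $|\xi|\ne1$, so the mean is at least $1/2$. If $d\ge2$, then $|\xi|$ dominates a $\mathrm{Binomial}(d,1/2)$ variable, so the mean is at least $d/2-d2^{-d}\ge d/4$. By (2),
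$$
\sum_{j\in S}\mathbb P[\tilde X_j\ne X_j,\ \mathcal Q]\le4\,\mathbb E[\psi(\xi);\mathcal Q]\le16m. \tag{3}
$$

Take $Y=|\xi|\mathbf 1_{\mathcal Q}+N(0,1)$. Then (3) gives $\sum_{j\in S}\tilde I_j\le16m$. A trait for which $j$ is null assigns the same law to $x^*$ and $x^*+e_j$. The triangle inequality thus gives
$$
I_j\ge\frac m{20}\,h^2\big(N(0,1),N(1,1)\big)\qquad(j\in S).
$$
Summing $I_j\le\kappa\tilde I_j+\delta$ over $S$ proves (a).

(b) By (3) and isolation, the expected number of changed entries in the columns indexed by $S$ is at most $46nm$. A selected column must contain such an entry.

To test $j\in S$, let $\pi_j=\mathbb P[X_j=1\mid X_{-j}=x^*_{-j}]$, which lies in $[1/21,20/21]$, and consider
$$
V_j=\mathbf 1\{X_{-j}=x^*_{-j}\}\,(X_j-\pi_j)\,\mathbf 1\{Y>1/2\}.
$$
We always have $|V_j|\le1$ and $\mathbb EV_j^2\le4m$. The mean is zero whenever $j$ is null, and at least $cm$ for our trait. Reject when the sample mean exceeds $cm/2$. By Bernstein's inequality, both error probabilities are at most $p^{-2}$ once $nm\ge C\log p$. A union bound completes the proof. ∎

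The bound $46nm$ uses only the marginal law of each row. It therefore also covers knockoffs generated jointly for the whole sample.

### 3.3 Stars in the haplotype model

**Theorem 1 (Lower bounds for haplotypes).** *Let $K\ge3$.*

(a) *Some haplotype model with $K$ motifs and $p=K-1$ has $\kappa_\delta\ge cK$ for $\delta\le c/K$. It has an additive trait with $K-1$ relevant markers for which $n=\lceil CK\log K\rceil$ observations suffice for the Bonferroni procedure of Proposition 2, while every knockoff filter selects $O(\log K)$ markers on average.*

(b) *For each integer $T\ge1$, some haplotype model with $K$ motifs and $p=KT$ has $\kappa_\delta\ge cKT$ for $\delta\le c(2KT)^{-2T}$.*

For fixed $K$, part (b) gives growth of order $\log(1/\delta)/\log\log(1/\delta)$. No bound depending on $K$ alone is possible.

*Proof.* The example of Section 3.1 is an isolated star with $L=K-1$ and $m=1/K$. This proves (a).

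For (b), use numbered motifs $1,\ldots,K-2$ and two further motifs $\mathsf A,\mathsf B$. Set
$$
L=(K-2)T,\qquad\rho=\frac1{4L},\qquad\omega=\frac\rho L,\qquad m=T\omega^T .
$$
The chromosome has $T$ stages, and the path enters the first stage in state $\mathsf A$. Stage $l$ consists of the following markers, with no jumps other than those listed.

- First come $K-2$ markers belonging to $S$. At the first one, the path jumps with probability $\rho$ to a uniform numbered motif. Motif $i$ emits $e_i$ on these markers, while $\mathsf A$ and $\mathsf B$ emit zeros.
- At the next marker, $\mathsf A$ emits zero with probability $\omega$. The other motifs always emit zero.
- At the last marker, the path jumps to $\mathsf B$ with probability $\omega^{T-l}$. The numbered motifs then emit one, while $\mathsf A$ and $\mathsf B$ emit zero.

At the very first marker, this description specifies $\alpha_1$. Take $x^*=0$.

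On $\mathcal Q$, every stage ends in $\mathsf A$ or $\mathsf B$, and the last ends in $\mathsf B$. First ignore the factors that express the absence of jumps. A direct passage from $\mathsf A$ to $\mathsf B$ in stage $l$ has weight $\omega^l\omega^{T-l}$. These passages produce $x^*$ and have total weight $m$. A passage through a given numbered motif in stage $l$ produces one vector $x^*+e_j$ and has weight
$$
\omega^{l-1}\,\frac{\rho}{K-2}\,\omega^{T-l}=m.
$$
The ignored factors have product at least $1-T\rho-\sum_{l<T}\omega^{T-l}>1/3$.

Any other one in $\xi$ comes from an excursion from $\mathsf B$ to a numbered motif and back. Given the past, the expected number of later excursions is at most $\rho\sum_l\omega^{T-l}\le4\rho/3$. Thus $P(x^*)\le m$. Likewise, for each $j\in S$, the probability that the haplotype agrees with $x^*+e_j$ through the stage of $j$ is at most $2m$. Since $|\xi|\le2(|\xi|-1)$ when $|\xi|\ge2$,
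$$
\mathbb E\big[|\xi|;\mathcal Q,|\xi|\ge2\big]\le2\cdot2Lm\cdot\frac{4\rho}3\le2m .
$$
This verifies (2). Finally, $L\ge KT/3$ and $m\ge(2KT)^{-2T}$, so Proposition 2 applies. ∎

## 4 Knockoffs for haplotypes

### 4.1 Generating the knockoffs

An allele may be uncertain because its emission is noisy, or because motifs with different alleles both explain the surrounding data. The latent sampler handles the first source well. To handle the second, we condition on only a few hidden states and change at most one allele between consecutive ones.

Let $x^j$ denote $x$ with its $j$th allele flipped, and put
$$
\Lambda=\log(36pK/\delta),\qquad\varepsilon=e^{-\Lambda}.
$$

---

**Algorithm 1: Knockoff copies of a haplotype $H=x$**

1. With probability $1/2$, **return** the output of the latent sampler.
2. Otherwise, **draw** $o$ uniformly from $\{0,8\Lambda\}$. Divide the markers into blocks according to the value of $\lfloor(g_j+o)/(16\Lambda)\rfloor$.
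3. **Sample** $Z$ given $H=x$. Retain only $\zeta$, its values at the last marker of each block other than the final block.
4. Independently in each block, **define**
$$
w_j(x)=\min_{y\in\{x,x^j\}}\mathbb P\big[H=y,\ f_j(y_j\mid Z_j)\ge\tfrac34\ \big|\ \zeta\big],
$$
$$
\lambda_j(x)=\frac{w_j(x)}{\mathbb P[H=x\mid\zeta]},\qquad
\Delta(x)=\sum_{j\text{ in the block}}\lambda_j(x).
$$
If $\Delta(x)>0$, choose $j$ with probability $\lambda_j(x)/\Delta(x)$, and **flip** it with probability $\min\{1,\Delta(x)/\Delta(x^j)\}$.

---

The blocks are independent given $\zeta$, so $\lambda_j$ and $\Delta$ depend only on $\zeta$ and the alleles in their own block. We call $\Delta$ the *load*. It measures how many markers are competing for the single available flip.

**Theorem 2 (Upper bound for haplotypes).** *For every haplotype model and $\delta\in(0,1/2]$, Algorithm 1 generates an exact knockoff in $O(pK)$ arithmetic operations. Its loss at tolerance $\delta$ is at most $CK\log^3(pK/\delta)$. The same conclusions hold for a phased pair if the algorithm is applied to one of the two haplotypes, chosen uniformly.*

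For the traits in Proposition 1(b), this has a direct consequence. Suppose that at least $1/\gamma$ markers can each be detected, as in Proposition 1(a), by some valid test with $n_0$ observations. With $\delta=1/(16n_0)$, a knockoff filter finds all of them with probability at least $1-\eta$ from $O(n_0K\log^4(pKn_0/\eta))$ observations.

### 4.2 Two properties of recombination

The first lemma shows that conditioning on $\zeta$ costs little. We write $\mathrm{MI}$ for mutual information.

**Lemma 1.** *For $s<t$, let $U=(Z_i,H_i)_{i\le s}$ and $V=(Z_i,H_i)_{i\ge t}$. Then*
$$
\mathrm{MI}(U;V\mid H_{s+1:t-1})\le e^{-(g_t-g_s)}\log K.
$$

*Proof.* Let $\sigma$ be the last jump in $(s,t]$, with $\sigma=0$ if there is none. It is independent of $U$. Given $\sigma=a>0$, the variables before $a$ have their unconditional law and are independent of those from $a$ onward. Hence
$$
\mathrm{MI}(U;H_{s+1:t-1},V\mid\sigma=a)=\mathrm{MI}(U;H_{s+1:a-1})\le\mathrm{MI}(U;H_{s+1:t-1}).
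$$
Given $\sigma=0$, all dependence on $U$ passes through $Z_s$, so the corresponding information is at most $\log K$. By independence of $\sigma$ and $U$,
$$
\mathrm{MI}(U;H_{s+1:t-1},V)\le\mathrm{MI}(U;H_{s+1:t-1},V\mid\sigma)\le\mathrm{MI}(U;H_{s+1:t-1})+\mathbb P[\sigma=0]\log K.
$$
Conclude by the chain rule and $\mathbb P[\sigma=0]\le e^{-(g_t-g_s)}$. ∎

A block may contain almost all $p$ markers. The second lemma shows that its load is nevertheless small.

**Lemma 2.** *There is $\Delta_*\le CK\Lambda^3$ such that, for either offset and each block, $\mathbb P[\Delta(H)>\Delta_*]\le2\varepsilon$ under the joint law of $(H,\zeta)$.*

The proof is in Appendix A. It divides the block into $O(\Lambda^2)$ data-dependent intervals. In each interval, paths that jump after the marker being flipped contribute at most one unit of load in total. Paths that do not jump contribute $O(\Lambda)$ per motif.

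### 4.3 Proof of Theorem 2

*Validity.* Given $\zeta$, Step 4 satisfies
$$
\mathbb P[H=x,\ \tilde H_j\ne x_j\mid\zeta]=\frac{w_j(x)}{\max\{\Delta(x),\Delta(x^j)\}}, \tag{4}
$$
where the right side is read as zero if $w_j(x)=0$. This is symmetric in $x$ and $x^j$. Each block therefore undergoes a reversible move that changes at most one coordinate, and the resulting pair is invariant under every swap. The property is preserved by products over independent blocks and by mixtures. The latent sampler is exact by [1, Theorem 1].

*Running time.* Each transition matrix is diagonal plus rank one, so multiplying it by a vector costs $O(K)$. The latent sampler and Step 3 thus cost $O(pK)$, as in [6]. In Step 4, one forward-backward pass per block gives all $\lambda_j(x)$, and another gives $\Delta(x^j)$ for the chosen $j$.

*Loss.* Fix $j$, and let $\phi_j(x)=\mathbb P[H=x,\tilde H_j\ne x_j]$ for the full algorithm. We will show that
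$$
\min\{P(x),P(x^j)\}\le\kappa\,\phi_j(x)+r(x),\qquad\kappa=16+4\Delta_*, \tag{5}
$$
where $r\ge0$ and $\sum_xr(x)\le6\varepsilon$.

First consider the latent sampler. Define
$$
\nu_j(x)=\mathbb E\big[\mathbf 1\{H=x\}\,f_j(1-x_j\mid Z_j)\big],
$$
which equals $\nu_j(x^j)$. Put $a=f_j(x_j\mid Z_j)$ and $\tilde a=f_j(x_j\mid\tilde Z_j)$. The probability that the latent sampler starts at $x$ and changes marker $j$ is
$$
\mathbb E\Big[a(1-\tilde a)\prod_{i\ne j}f_i(x_i\mid Z_i)\Big].
$$
This is at least $\nu_j(x)$, by swapping $Z_j$ with $\tilde Z_j$ and using
$$
a(1-\tilde a)+\tilde a(1-a)\ge a(1-a)+\tilde a(1-\tilde a).
$$
Hence $\phi_j\ge\nu_j/2$.

For one of the two offsets, $g_j+o$ is at distance at least $4\Lambda$ from every multiple of $16\Lambda$. Fix that offset, and let $(s,t]$ be the block of $j$. Then $g_j-g_s\ge3\Lambda$ if $s>0$, and $g_t-g_j\ge3\Lambda$ if $t<p$. The Markov property, the chain rule and Lemma 1 give
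$$
\mathrm{MI}(H_j;\zeta\mid H_{-j})=\mathrm{MI}(H_j;Z_t\mid H_{-j})+\mathrm{MI}(H_j;Z_s\mid H_{-j},Z_t)\le2\varepsilon^2,
$$
where $Z_s$ is omitted if $s=0$ and $Z_t$ is omitted if $t=p$. By Pinsker's inequality,
$$
\mathbb E\,\big|\mathbb P[H_j=1\mid H_{-j},\zeta]-\mathbb P[H_j=1\mid H_{-j}]\big|\le\varepsilon .
$$
The map $y\mapsto\min\{y,1-y\}$ is 1-Lipschitz, so
$$
\min\{P(x),P(x^j)\}\le\mathbb E_\zeta\min_{y\in\{x,x^j\}}\mathbb P[H=y\mid\zeta]+r_1(x),
$$
with $r_1\ge0$ and $\sum_xr_1(x)\le2\varepsilon$.

For either $y\in\{x,x^j\}$ we have $\mathbb P[H=y,\ f_j(y_j\mid Z_j)<3/4]\le4\nu_j(x)$. The last expectation is therefore at most $\mathbb E_\zeta w_j(x)+8\nu_j(x)$. Our offset is used with probability $1/4$, so (4) gives
$$
\mathbb E_\zeta w_j(x)\le4\Delta_*\phi_j(x)+r_2(x),
$$
where $r_2$ collects the terms with $\max\{\Delta(x),\Delta(x^j)\}>\Delta_*$. The weight $w_j(x)$ is at most the conditional probability of either $x$ or $x^j$. Lemma 2 thus gives $\sum_xr_2(x)\le4\varepsilon$, proving (5).

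Let $\hat x$ be the more probable of $x$ and $x^j$, with ties resolved in favor of allele zero. Marker $j$ is null for the trait $x\mapsto F_{\hat x}$. Since $h^2\le1$, (5) implies
$$
I_j\le\mathbb E\,h^2(F_H,F_{\hat H})\le\sum_x\min\{P(x),P(x^j)\}\,h^2(F_x,F_{x^j})\le\kappa\tilde I_j+6\varepsilon. \tag{6}
$$

For a phased pair, the triangle inequality gives
$$
I_j\le2\,\mathbb E\,h^2(F_{H,H'},F_{\hat H,H'})+2\,\mathbb E\,h^2(F_{\hat H,H'},F_{\hat H,\hat H'}).
$$
The mass function of $\hat H$ is at most $2P$. We can therefore replace $\hat H$ by $H$ in the second term at the cost of a factor two. Applying (6) to each haplotype, with the other held fixed, yields $I_j\le8\kappa\tilde I_j+36\varepsilon$. Finally, $36\varepsilon\le\delta$. ∎

## 5 Lower bounds for unphased genotypes

Both lemmas use the fact that a jump renews the entire hidden state. In a genotype, a jump renews only half of it. This lets a fixed number of motifs support a star of any size, with polynomially small weight.

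**Theorem 3 (Lower bounds for genotypes).** *Let $L\ge8$ and $p=6L+4$.*

(a) *Some unphased genotype model with five motifs and $p$ markers has $\kappa_\delta\ge cp$ for all $\delta\le cp^{-3}$.*

(b) *Another such model has an additive trait with $L$ relevant markers and the following property. With $n=\lceil Cp^8\log p\rceil$ observations, a procedure with family-wise error rate at most $1/p$ finds all $L$ markers with probability at least $1-1/p$. Every knockoff filter finds $O(\log p)$ of them on average.*

*Both models have position-dependent motif frequencies $\alpha_j$.*

By (1), part (a) is sharp up to a constant. At tolerance $cp^{-3}$, the phased pair from the same model has $\kappa_\delta=O(\log^3p)$.

### 5.1 The model

The chromosome begins with *check window* $0$. For $l=1,\ldots,L$, it continues with *test window* $l$ and then check window $l$. Each window has three markers, on which the motifs emit deterministically:

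| Motif | $\mathsf A$ | $\mathsf B$ | $\mathsf C$ | $\mathsf D$ | $\mathsf E$ |
|---|---|---|---|---|---|
| Alleles | 000 | 110 | 100 | 010 | 011 |

At one final marker, only $\mathsf A$ emits a one.

Choose $0<u,v\le1/(8L)$, and let $m=u^2v$. The initial motif is $\mathsf C$ or $\mathsf D$ with probability $\sqrt m$ each, and $\mathsf A$ or $\mathsf B$ with probability $1/2-\sqrt m$ each. Later jumps occur only on entering a window.

- On entering a test window, a haplotype jumps with probability $u$ to a uniform choice of $\mathsf C$ or $\mathsf E$.
- On entering a check window, it jumps with probability $v$ to $\mathsf D$.

Let $S$ consist of the third markers of the test windows, so that $\xi_l$ counts the copies of $\mathsf E$ in test window $l$. Let $x^*$ equal $110$ on every window and $0$ at the final marker. We call a genotype *quiet through a window* if it agrees with $x^*$ outside $S$ up to the end of that window.

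If $\mathsf D$ and $\mathsf E$ are identified, the first two markers of a window determine the unordered pair of motifs, with one exception: the value $11$ arises from $\mathsf{AB}$ as well as from $\mathsf{CD}$ and $\mathsf{CE}$. A quiet check window therefore contains $\mathsf{AB}$ or $\mathsf{CD}$, and a quiet test window may also contain $\mathsf{CE}$. The only quiet route from the first pair to the second is
$$
\mathsf{AB}\longrightarrow\mathsf{CE}\longrightarrow\mathsf{CD}, \tag{7}
$$
and it leaves a one in $\xi$ at the place where it happens.

### 5.2 The model contains a star

Let $G_l$ be the event that the genotype is quiet through check window $l$ and has pair $\mathsf{CD}$ there. The final marker ensures that $\mathcal Q=G_L$. We have $\mathbb P[G_0]=2m$, and the passage (7) has probability at most $u^2v=m$ at each location. Hence
$$
\mathbb P[G_l]\le(L+2)m. \tag{8}
$$

The probability of avoiding any prescribed set of jumps is at least $1-2L(u+v)\ge1/2$. The genotype $x^*$ requires the pair $\mathsf{CD}$ throughout, so $P(x^*)\in[m,2m]$. For the marker $j\in S$ in test window $l$, a single passage (7) gives
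$$
P(x^*+e_j)\ge2\Big(\frac12-\sqrt m\Big)^2\cdot\frac{u^2}2\cdot v\cdot\frac12\ge\frac m{10}.
$$

On $\mathcal Q$, any occurrence of $\xi_l=1$ that is not due to (7) requires $G_{l-1}$, followed by jumps on entering both windows numbered $l$. By (8), this has probability at most $4uv(L+2)m\le m/(8L)$. Thus $P(x^*+e_j)\le2m$. Every one in $\xi$ after the first is of this type, so
$$
\mathbb E\big[|\xi|;\mathcal Q,|\xi|\ge2\big]\le2L\cdot\frac m{8L}\le2m.
$$
This verifies (2). Taking $u=v=1/(8L)$ in Proposition 2(a) proves Theorem 3(a).

### 5.3 The star can be isolated

Now take $u=L^{-2}$ and $v=L^{-4}$, so that $m=L^{-8}$. We construct a prediction $\hat\xi_l$ from the markers outside $S$ that is almost always correct on $\mathcal Q^c$.

Let $a_l$ be the number of copies of $\mathsf E$ in check window $l$, which is observed. If the genotype is quiet through test window $l$, set $\hat\xi_l=a_l$.

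Otherwise, the pair in that test window is not $\mathsf{AB}$, because neither $\mathsf A$ nor $\mathsf B$ can be reached by a jump. We can then read off the number $b_l$ of its haplotypes in $\{\mathsf D,\mathsf E\}$. If the genotype is not quiet through check window $l-1$, we can likewise read off the number $d_l$ of copies of $\mathsf D$ in that check window. If it is quiet, we guess $d_l=0$. Set
$$
\hat\xi_l=\max\{a_l,\ b_l-d_l\}.
$$

We always have $\xi_l\ge a_l$, with equality unless there is a jump into check window $l$. If $d_l$ is correct, then $\xi_l\ge b_l-d_l$, with equality unless a haplotype in state $\mathsf D$ jumps on entering test window $l$. We claim that an error on $\mathcal Q^c$ requires one of the following events.

1. $G_{l-1}$ occurs, and there is a jump into test window $l$. By (8), the probability is at most $2u(L+2)m\le3m/L$.
2. A haplotype in state $\mathsf D$ jumps on entering test window $l$, and there is a jump into check window $l$. The probability is at most $2(\sqrt m+Lv)u\cdot2v\le5m/L$.
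3. The three jumps of (7) occur at location $l$, together with at least one further jump. The probability is at most $2L(u+v)m\le3m/L$.

Suppose first that the genotype is quiet through test window $l$. An error means that the pair there is $\mathsf{CE}$ and that its $\mathsf E$ jumps next. If the preceding pair was $\mathsf{CD}$, event 1 occurs. If it was $\mathsf{AB}$, event 3 occurs, since without a further jump we would be in $\mathcal Q$.

Suppose next that the genotype is not quiet through test window $l$. If $d_l$ is wrong, then $G_{l-1}$ holds and a jump must have followed, which is event 1. If $d_l$ is correct, both inequalities above must be strict, which implies event 2.

The claim follows, and so $\mathbb P[\xi_l\ne\hat\xi_l,\mathcal Q^c]\le11m/L$. Swapping $\xi_l$ with its knockoff $\tilde\xi_l$ changes neither $\hat\xi_l$ nor $\mathcal Q$, so the same bound holds for $\tilde\xi_l$. Therefore
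$$
\sum_l\mathbb P[\tilde\xi_l\ne\xi_l,\ \mathcal Q^c]\le22m .
$$
The star is isolated, and Proposition 2(b) proves Theorem 3(b). ∎

## 6 Discussion

For haplotypes, at tolerances below $c/K$ and polynomial in $1/(pK)$, the worst-case cost of using knockoffs is the number of motifs, up to logarithmic factors. For unphased genotypes it can be the number of markers. These are worst-case statements, and they leave several questions open.

- **Phase.** Phased and unphased analyses test different conditional hypotheses, and we compare each with its own benchmark. Imputing the phase does not evade Theorem 3, because the result is still a knockoff of the unphased genotype.
- **Fitted models.** The examples in Section 5 are artificial and involve rare genotypes. They do not show that published analyses lose much power. The model of [1] allows position-dependent motif frequencies, but its data analysis does not use them. We do not know whether a polynomial loss is possible when $\alpha_j$ is constant.
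- **Logarithms and constants.** Theorem 1 shows that almost one logarithm is necessary, while Theorem 2 uses three. We have not optimized the constants in Algorithm 1 or tested it on data.
- **Groups and estimation.** Our results concern single markers and known parameters. It would be useful to have corresponding bounds for groups of markers and for estimated models.

## Appendices

### A The load of a block

*Proof of Lemma 2.* Condition on the hidden state preceding the block, if there is one, and renumber the markers of the block as $1,\ldots,d$. They form a haplotype model with $g_d-g_0\le16\Lambda+1$. Treat the retained terminal state $Z_d$ as an extra observation $H_{d+1}$. In the final block, let $H_{d+1}$ be constant.

Let $\mathcal F_t=\sigma(H_1,\ldots,H_t)$ and $q_j(\cdot)=\mathbb P[H_j=\cdot\mid\mathcal F_{j-1}]$. Define
$$
\Phi_j=\{k:|\theta_{j,k}-q_j(1)|\ge1/4\},\qquad b_j=\mathbb P[Z_j\in\Phi_j\mid\mathcal F_{j-1}].
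$$
Thus $\Phi_j$ is an $\mathcal F_{j-1}$-measurable set of motifs that disagree with the prediction at $j$. For $j\le t\le d+1$, let
$$
M_j(t)=\left.\frac{\mathbb P[Z_j\in\Phi_j,\ H_i=x_i\text{ for all }i\le t,\ i\ne j]}{\mathbb P[H_{1:t}=x_{1:t}]}\right|_{x=H}.
$$
As a likelihood ratio, this is a nonnegative supermartingale for $t\ge j$. Also $M_j(j)=b_j/q_j(H_j)$, so
$$
\mathbb E[M_j(j)\mid\mathcal F_{j-1}]\le2b_j. \tag{9}
$$
One of the two alleles has predictive probability at most $1/2$. Any motif that emits it with probability at least $3/4$ belongs to $\Phi_j$. The definition of $\lambda_j$ therefore gives
$$
\Delta\le\sum_{j=1}^d\min\{1,M_j(d+1)\}. \tag{10}
$$

**Step 1: a partition into few intervals.** Set $\tau_0=0$. Let $\tau_i$ be the first $t>\tau_{i-1}$ at which either $t=d$ or
$$
\sum_{\tau_{i-1}<j\le t}M_j(t)\ge1.
$$
Once the sequence reaches $d$, it stays there. These are stopping times. Let $J$ be the number of nonempty intervals $(\tau_{i-1},\tau_i]$.

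Condition on the observations up to $\tau_i=a<d$. Let $a'$ be the first marker with $g_{a'}-g_a\ge1$, or $d$ if there is none. Then $g_{a'}-g_a\le2$. Write $\tau(j)$ for the right endpoint of the interval containing $j$. The number of further intervals ending before $a'$ is at most $\sum_{a<j\le a'}M_j(\tau(j))$. By optional stopping and (9), its expectation is at most $2\sum_{a<j\le a'}\mathbb Eb_j$.

Under the same conditional law, Pinsker's inequality gives
$$
\mathbb Eb_j\le8\,\mathrm{MI}(H_j;Z_j\mid H_{1:j-1}).
$$
By the chain rule, the sum of these mutual informations is at most the entropy of $Z_{a+1:a'}$. This path is determined by its first state, its jump indicators and its jump targets. Its entropy is thus at most
$$
\log K+\sum_{a+1<j\le a'}\rho_j\log\frac{eK}{\rho_j}\le\log K+2\log(pK)+1\le4\Lambda,
$$
where we used $\rho\log(e/\rho)\le\rho\log p+1/p$. The expected number of further intervals ending before $a'$ is consequently at most $64\Lambda$.

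Group the intervals into rounds of $\lceil128\Lambda\rceil$. By Markov's inequality, each round has conditional probability at least $1/2$ of either reaching $d$ or advancing the genetic position by at least one. By the Azuma–Hoeffding inequality, $\lceil72\Lambda\rceil$ rounds contain more than $18\Lambda$ such successes, except with probability at most $e^{-9\Lambda}$. This is enough to reach $d$. Hence
$$
\mathbb P[J>C\Lambda^2]\le\varepsilon. \tag{11}
$$

**Step 2: paths that jump.** Fix the observed vector $x$, and let $(a,t]$ be one of its intervals. For $j\in(a,t]$, split the numerator of $M_j(d+1)$ according to whether the path jumps in $(j,t]$:
$$
M_j(d+1)=R_j+\sum_{k\in\Phi_j}A_{jkt}. \tag{12}
$$
Here $R_j$ accounts for the paths that jump, and
$$
A_{jkt}=\frac{\mathbb P[Z_j=k,\ \text{no jump in }(j,t],\ H_i=x_i\text{ for all }i\le d+1,\ i\ne j]}{\mathbb P[H_{1:d+1}=x]}.
$$

Let $E_s$ be the event of a jump at $s$ and no jump in $(s,t]$. The event $E_s\cap\{H_{s:d+1}=x_{s:d+1}\}$ is independent of all variables before $s$. Factoring it out gives
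$$
R_j=\sum_{j<s\le t}M_j(s-1)\,\mathbb P[E_s\mid H_{1:d+1}=x].
$$
The events $E_s$ are disjoint. Moreover, $\sum_{a<j<s}M_j(s-1)<1$, because the interval did not end at $s-1$. Therefore
$$
\sum_{a<j\le t}R_j\le1. \tag{13}
$$

**Step 3: paths that do not jump.** Fix a deterministic triple $(j,k,t)$ with $j\le t\le d$, and put
$$
N_{jkt}=\#\{i\in(j,t]:k\in\Phi_i\}.
$$
For $i\ge j$, let $A(i)$ be the ratio defining $A_{jkt}$, using only the observations through time $i$ and evaluated at $x=H$. This is a supermartingale with $\mathbb EA(j)\le2$. For $j<i\le t$,
$$
A(i)=A(i-1)\,\frac{f_i(H_i\mid k)}{q_i(H_i)}.
$$
Given $\mathcal F_{i-1}$, the square root of the last factor has mean
$$
\sum_y\sqrt{f_i(y\mid k)\,q_i(y)}\le\sqrt{1-(\theta_{i,k}-q_i(1))^2},
$$
which is at most $e^{-1/32}$ when $k\in\Phi_i$. After time $t$, the process $\sqrt{A(i)}$ remains a supermartingale by concavity. It follows that
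$$
\mathbb E\big[\sqrt{A_{jkt}}\;e^{N_{jkt}/32}\big]\le\sqrt2 .
$$
There are at most $p^2K$ triples. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ they all satisfy
$$
A_{jkt}\le e^{6\Lambda-N_{jkt}/16}. \tag{14}
$$

**Step 4: adding the contributions.** Call a marker $j$ in an interval $(a,t]$ exceptional if $N_{jkt}<112\Lambda$ for some $k\in\Phi_j$. For fixed $k$ and $t$, the markers $j\le t$ with $k\in\Phi_j$ have distinct values of $N_{jkt}$. Each interval thus has at most $K(112\Lambda+1)$ exceptional markers, and each of them contributes at most one to (10).

For the other markers, (14) bounds every term $A_{jkt}$ in (12) by $\varepsilon\le1/(pK)$. These terms sum to at most one over the whole block. Together with (13), this gives
$$
\Delta\le1+J\big(1+K(112\Lambda+1)\big).
$$
By (11) and (14), we conclude that $\Delta\le CK\Lambda^3$ with probability at least $1-2\varepsilon$. ∎

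### B From information to discoveries

*Proof of Proposition 1.* (a) The total variation distance between the $n$-fold products of two laws is at most $\sqrt{2n}$ times their Hellinger distance. The test makes this total variation distance at least $1/2$ for every null trait. Hence $2nI_j\ge1/4$.

(b) Split the sample into two halves, and let $t=\log(6p/\eta)$. In either half, let $N_j$ count the observations with $X_j\ne\tilde X_j$, and let $T_j$ be the sum of $(X_j-\tilde X_j)Y$. Define
$$
s_j=\operatorname{sign}(T_j)\,\mathbf 1\{|T_j|>\sqrt{2N_jt}\}.
$$
Let $W_j$ be the product of the two values of $s_j$. Given the first half, these are valid knockoff statistics for the second. The knockoff+ threshold therefore controls the false discovery rate [2, 3].

Given which observations have $X_j\ne\tilde X_j$, the corresponding summands are independent and lie in $[-1,1]$. By swap invariance, their common mean lies between $\beta_j/2$ and $\beta_j$. By Hoeffding's inequality, outside an event of probability $2e^{-t}$ we have $s_j\in\{0,\operatorname{sign}\beta_j\}$, and $s_j\ne0$ whenever $N_j\beta_j^2>32t$.

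Two Bernoulli laws with means $a,b\in[1/4,3/4]$ satisfy $h^2\le(a-b)^2$. Thus
$$
\tilde I_j\le4\beta_j^2\,\mathbb P[X_j\ne\tilde X_j].
$$
If $n\tilde I_j\ge Ct$, Chernoff's inequality gives $N_j\beta_j^2>32t$, except with probability $e^{-t}$.

Take a union bound over the markers and the two halves. With probability at least $1-\eta$, every $W_j$ lies in $\{0,1\}$, and $W_j=1$ whenever $n\tilde I_j\ge Ct$. If there are at least $1/\gamma$ such markers, then
$$
\frac{1+\#\{j:W_j\le-1\}}{\#\{j:W_j\ge1\}}\le\gamma,
$$
so knockoff+ selects them all. ∎
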